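# How many modes does a multi-observer need, with and without resets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid multi-observer runs several corrected copies of a plant, called modes, and selects the one with the smallest discounted quadratic cost. We study how close $N$ modes can bring this cost to its minimum in hindsight, in the worst case over bounded additive disturbances and noise, when arbitrary causal corrections are allowed. Consider a globally Lipschitz plant of dimension $n$, with Lipschitz Jacobians and a nominal observer satisfying quadratic Lyapunov bounds. For sufficiently small forgetting rates $\nu$, we construct an input-to-state stable scheme with resets whose gap is $O(N^{-2/n})$ at all times. This order is optimal whenever the linearization along some trajectory is uniformly observable. Without resets, for observable linear plants, the optimal gap is $N^{-1/D+o(1)}$, where $D=n/2+H/\nu$ and $H$ is the sum of the positive exponents of the least-squares optimality equations. For these linear plants, output injection gains with a common bound leave a gap that no number of modes removes.

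## I. Introduction

Running several observers side by side postpones the choice of a gain until data are available. Petri, Postoyan, Astolfi, Nešić and Andrieu [1], [2] showed that this can be done safely. One robust nominal observer is supplemented with modes that need not converge. Each mode is scored by a discounted integral of its squared output error and squared correction, and the lowest score determines the estimate. The modes may also be *reset* to the estimate and score of the winner. The resulting scheme is input-to-state stable, and its score never exceeds the nominal one.

That comparison does not say how much of the possible improvement is obtained. It also leaves the value of resets unsettled, since the simulations in [1] favour each option in turn. In this context, we ask: *how many modes are needed to come within $\epsilon$ of the best score that any mode could have achieved, and do resets change the answer?*

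With resets, the answer is of order $\epsilon^{-n/2}$ for a class of Lipschitz nonlinear plants with bounded noise. Sufficiency holds for small forgetting rates (Theorem 1), and necessity holds under an observability condition (Theorem 2). Without resets, the answer for observable linear plants is $\epsilon^{-n/2-H/\nu+o(1)}$ (Theorem 3). The extra exponent $H/\nu$ tends to infinity as the memory $1/\nu$ of the score grows. Our constructions use dynamic corrections, and Proposition 2 shows that uniformly bounded output injection gains cannot replace them.

The best score in hindsight is the optimal value of deterministic least-squares, or minimum-energy, estimation [3], [4]. This estimator has been approximated by max-plus expansions [5] and by higher-order extended Kalman filters [6]. The closest complexity result is that of Gaubert, McEneaney and Qu [7]: approximating a smooth semiconvex value function by quadratics with a common Hessian takes order $\epsilon^{-n/2}$ terms. Our modes are more constrained than such basis functions, since each must follow its path in real time and pay for its corrections. Regret against noncausal benchmarks is studied for a single linear estimator or controller in [8], and for nonlinear moving horizon estimation with a delay in [9]. To our knowledge, the dependence on the number of modes and the effect of resets have not been determined before.

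Several ingredients are borrowed. Keeping one survivor per state or cell is familiar from trellis decoding [10] and tree search [11], and the benefit of cloning promising candidates from [12]. We use the corner-cutting idea behind Mather's graph theorem [13], a turnpike-type comparison (cf. [9]), and a volume count of the kind used for invariance entropy [14].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the essential supremum, and $f_x,h_x$ for Jacobians in the state. A *path* is a locally absolutely continuous function with locally square-integrable derivative. A $\rho$-*net* of a set is a subset within distance $\rho$ of each of its points. The letter $c$ denotes positive constants that may change from line to line.

## II. Problem statement

We consider the plant
$$\dot x=f(x,u)+v,\qquad y=h(x)+w, \tag{1}$$
with $x\in\mathbb R^n$, a known input $u$ with values in $\mathcal U$, and unknown signals $v,w$. All three signals are measurable and locally essentially bounded.

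**Assumption 1.** The map $f$ is continuous, $f(\cdot,u)$ and $h$ are continuously differentiable, and $f,h,f_x,h_x$ are globally $\ell$-Lipschitz in $x$, uniformly in $u\in\mathcal U$.

The nominal observer is $\dot{\hat x}_1=f(\hat x_1,u)+L_1(y-h(\hat x_1))$. It satisfies the following quadratic version of [1, Assumption 1].

**Assumption 2.** There are $a_1,a_2,\alpha,\gamma>0$ and a continuously differentiable $V$ with $a_1|e|^2\le V(e)\le a_2|e|^2$ such that, for all $x,z,u,v,w,d$ and $e=x-z$,
$$\langle\nabla V(e),f(x,u)+v-f(z,u)-L_1(h(x)+w-h(z))-d\rangle\le-\alpha V(e)+\gamma(|v|^2+|w|^2+|d|^2).$$

For a path $z$ and a forgetting rate $\nu>0$, define
$$d_z:=\dot z-f(z,u),\quad r_z:=y-h(z),\quad g_z:=|d_z|^2+|r_z|^2,\quad J_t(z):=\int_0^te^{-\nu(t-s)}g_z(s)\,ds.$$
As in [1, Lemma 1], the choice $d=d_z-L_1r_z$ gives, with $\gamma':=\gamma(1+\|L_1\|^2)$,
$$\tfrac{d}{dt}V(x-z)\le-\alpha V(x-z)+\gamma'(g_z+|v|^2+|w|^2). \tag{2}$$

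**Definition 1.** A *multi-observer with $N$ modes* consists of $N$ pairs $(\hat x_k,\eta_k)$, initialized at $(\hat x_0,0)$, that flow according to
$$\dot{\hat x}_k=f(\hat x_k,u)+d_k,\qquad \dot\eta_k=-\nu\eta_k+|y-h(\hat x_k)|^2+|d_k|^2, \tag{3}$$
with locally square-integrable corrections $d_k$. Finitely many jumps occur in each bounded interval. At a jump, the monitoring variables $\eta_k$ may be increased. In a multi-observer *with resets*, any pair may first be overwritten by a copy of another. Corrections and jumps are deterministic and causal: data $(\hat x_0,u,y)$ that agree on $[0,s)$ produce the same behaviour on $[0,s)$. The estimate is $\hat x_\sigma$, where $\sigma\in\arg\min_k\eta_k$.

*Remark 1.* The scheme of [1], with additive injection, this initialization and a fixed causal tie-breaking rule, is the case $d_k=L_k(y-h(\hat x_k))$. The upward jumps accommodate its anti-Zeno penalty. Positive definite weights on the two terms of $g_z$ can be absorbed by linear changes of state and output coordinates.

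Tracing mode $k$ backwards from time $t$ through the resets gives a path $z$, its *history*, with
$$z(0)=\hat x_0,\qquad z(t)=\hat x_k(t),\qquad J_t(z)\le\eta_k(t).$$
Therefore no multi-observer can score less than
$$\eta^\star(t):=\min\{J_t(z):z(0)=\hat x_0\}. \tag{4}$$
The minimum is attained. Indeed, the corrections of a minimizing sequence have a weakly convergent subsequence in $L^2$, along which the paths converge uniformly by Assumption 1. If $\eta_\sigma(t)\le\eta^\star(t)+\epsilon$, then $\hat x_\sigma(t)$ is the endpoint of an $\epsilon$-optimal solution of the minimum-energy estimation problem.

Fix $\Delta>0$. A *scenario* is a choice of $(x(0),\hat x_0,u,v,w)$ with $|x(0)-\hat x_0|,\|v\|_\infty,\|w\|_\infty\le\Delta$. The *gap* of a multi-observer is
$$\limsup_{t\to\infty}\ \sup_{\text{scenarios}}\big(\eta_\sigma(t)-\eta^\star(t)\big).$$
Let $\mathcal G_{\rm r}(N)$ and $\mathcal G_{\rm nr}(N)$ be its infima over multi-observers with at most $N$ modes, with and without resets respectively. Our goal is to find how they decay.

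## III. Hybrid estimation scheme

Mode 1 is the nominal observer and is never reset. The other modes integrate the optimality equations of (4) forwards in time, and are periodically pruned and copied.

### A. Additional modes

Each mode $k\ge2$ uses $d_k=p_k$, where $(\hat x_k,p_k)$ solves
$$\dot z=f(z,u)+p,\qquad \dot p=-\nu p-f_x(z,u)^\top p-h_x(z)^\top(y-h(z)). \tag{5}$$
We call the solutions of (5) *extremals*.

**Lemma 1.** Suppose Assumption 1 holds. For any paths $z$ and $z+\zeta$,
$$g_{z+\zeta}=g_z+2d_z^\top(\dot\zeta-f_x(z,u)\zeta)-2r_z^\top h_x(z)\zeta+R, \tag{6}$$
where $|R|\le2|\dot\zeta|^2+\ell(3\ell+|d_z|+|r_z|)|\zeta|^2$. On an interval where $(z,p)$ is an extremal with $|p|,|r_z|\le M'$, the quantity $X(s):=J_s(z+\zeta)-J_s(z)-2p(s)^\top\zeta(s)$ satisfies
$$|\dot X+\nu X|\le c(|\zeta|^2+|\dot\zeta|^2), \tag{7}$$
with $c$ depending only on $\ell$ and $M'$.

**Proof:** Expand the squares and bound the Taylor remainders of $f$ and $h$ by $\ell|\zeta|^2/2$. This gives (6). By (5), the first-order terms in (6) equal $2(\frac d{ds}+\nu)(p^\top\zeta)$, so $\dot X+\nu X=R$. ∎

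The first variation in (6) vanishes at a minimizer $z^\star$ of (4). Hence $(z^\star,p^\star)$, with $p^\star:=d_{z^\star}$, is an extremal and $p^\star(t)=0$. The next lemma, proved in Appendix A, locates it.

**Lemma 2.** Under Assumptions 1–2, there are $\nu_0\in(0,\alpha]$, independent of $\Delta$, and $M>0$ with the following property. For every $\nu\in(0,\nu_0]$, every scenario and every $t>0$, each minimizer of (4) satisfies
$$|z^\star-\hat x_1|,\ |p^\star|,\ |r_{z^\star}|\le M\quad\text{on }[0,t]. \tag{8}$$

### B. Reset rule

The parameters are a period $\tau\in(0,1]$, a radius $Q>0$ and a resolution $\rho\in(0,1]$. Partition the closed ball of radius $M+1$ into $O(\rho^{-n})$ cells of diameter at most $\rho$, and mark one point in each. Let $\mathcal Q$ be a finite $1$-net of the ball of radius $Q$.

Initially, the $p_k(0)$ range over a $\rho$-net, of size $O(\rho^{-n})$, of the ball of radius $M$. At each time $s_j:=j\tau$, $j\ge1$, translate the partition by $\hat x_1(s_j)$ and proceed as follows.

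1. Call mode $k\ge2$ *eligible* if $|\hat x_k-\hat x_1|\le M+1$ and $|p_k|\le M+1$.
2. In each cell containing eligible estimates, with marked point $\bar z$, keep one *survivor* that minimizes $\eta_k+2p_k^\top(\bar z-\hat x_k)$ among them.
3. For each survivor $k$ and each $q\in\mathcal Q$, reset one additional mode to $(\hat x_k,\eta_k)$ and give it the correction $p_k+\rho q$.
4. Reset unused additional modes to $(\hat x_1,\eta_1)$, with $p=0$.

For fixed $Q$, this takes $O(\rho^{-n})$ modes. The term $2p_k^\top(\bar z-\hat x_k)$ converts the scores in a cell to a common endpoint, which is what makes the pruning error of order $\rho^2$.

## IV. Stability guarantees

The scheme retains the stability property of [1], by the same mechanism, even when the bound $\Delta$ is violated.

**Proposition 1.** Suppose Assumptions 1–2 hold and $\nu\in(0,\alpha]$. The scheme of Section III is defined for all $t\ge0$. There is $c$, independent of $\tau,Q,\rho,M$, such that for all $x(0),\hat x_0,u$ and all bounded $v,w$,
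$$|x(t)-\hat x_\sigma(t)|^2\le c(1+t)e^{-\nu t}|x(0)-\hat x_0|^2+c(\|v\|_\infty^2+\|w\|_\infty^2).$$

**Proof:** Jumps are periodic, and (5) has linear growth in $(z-x,p)$, so solutions exist for all times. By Assumption 2,
$$|x-\hat x_1|^2\le ce^{-\alpha t}|x(0)-\hat x_0|^2+c(\|v\|_\infty^2+\|w\|_\infty^2).$$
Since $g_{\hat x_1}\le c(|x-\hat x_1|^2+|w|^2)$, the variable $\eta_1$ obeys the claimed bound. Integrate (2) along the history of the selected mode, and use $\nu\le\alpha$ and $\eta_\sigma\le\eta_1$. ∎

The index $\sigma$ is only an output and does not affect the dynamics. We claim no dwell time for it.

## V. Performance with resets

**Theorem 1.** Suppose Assumptions 1–2 hold and $\nu\in(0,\nu_0]$. There are $\tau,Q,\rho_0,c>0$ such that, for every $\rho\in(0,\rho_0]$, the scheme of Section III has at most $c\rho^{-n}$ modes and satisfies
$$\eta_\sigma(t)\le\eta^\star(t)+c\rho^2$$
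for all scenarios and all $t\ge0$. In particular, $\mathcal G_{\rm r}(N)=O(N^{-2/n})$.

The proof is in Appendix B. It requires neither convexity of (4) nor uniqueness of its minimizer. For the converse, we need one trajectory along which every state direction is visible.

**Assumption 3.** There are an input $\bar u$, a solution $\bar x$ of $\dot x=f(x,\bar u)$, and $T_o,\lambda_o>0$ such that, for arbitrarily large $t_0$,
$$\int_{t_0}^{t_0+T_o}|h_x(\bar x(s))\Psi(s)\omega|^2ds\ge\lambda_o|\omega|^2\quad\text{for all }\omega\in\mathbb R^n,$$
where $\dot\Psi=f_x(\bar x,\bar u)\Psi$ and $\Psi(t_0)=I$.

An equilibrium with observable linearization is enough.

**Theorem 2.** Suppose Assumptions 1–3 hold and $\nu\in(0,\alpha]$. There is $c>0$ such that $\mathcal G_{\rm r}(N)\ge cN^{-2/n}$ for all $N\ge1$.

The proof is in Appendix C. Under Assumptions 1–3 and for $\nu\le\nu_0$, the scheme of Section III is thus optimal up to a constant factor, for each individual plant.

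## VI. Performance of restricted schemes

We now remove either the resets or the dynamic corrections. Throughout this section, $f=Ax+Bu$, $h=Cx$, the pair $(A,C)$ is observable, and $\nu>0$ is arbitrary.

Set $A_\nu:=A+\frac\nu2I$. By standard Kalman filtering theory, there is a positive definite $\Pi$ such that
$$\Pi A_\nu+A_\nu^\top\Pi+\Pi^2=C^\top C \tag{9}$$
and $A_\nu-LC$ is Hurwitz, where $L:=\Pi^{-1}C^\top$. Let $\hat x_{\rm K}$ be the observer with gain $L$ started at $\hat x_0$. Its innovation $\iota:=y-C\hat x_{\rm K}$ is bounded uniformly over scenarios.

Put $F:=A+\Pi$. By (9),
$$F+\tfrac\nu2I=-\Pi^{-1}(A_\nu-LC)^\top\Pi .$$
Hence $(F,L)$ is controllable, and the eigenvalues of $F+\frac\nu2I$ have positive real parts $\mu_1,\dots,\mu_n$. They are the unstable eigenvalues of the Hamiltonian matrix $\begin{bmatrix}A_\nu&I\\C^\top C&-A_\nu^\top\end{bmatrix}$.

For a path $z$ from $\hat x_0$, set $\xi:=z-\hat x_{\rm K}$ and $\delta:=d_z-\Pi\xi$. Equation (9) gives $(\frac d{dt}+\nu)\,\xi^\top\Pi\xi=g_z-|\iota|^2-|\delta|^2$. We obtain the classical completion of squares (cf. [4]):
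$$\dot\xi=F\xi+\delta-L\iota,\qquad J_t(z)=\mathcal I(t)+\xi(t)^\top\Pi\xi(t)+\int_0^te^{-\nu(t-s)}|\delta|^2ds, \tag{10}$$
where $\mathcal I(t):=\int_0^te^{-\nu(t-s)}|\iota|^2ds$ does not depend on $z$.

### A. Without resets

**Theorem 3.** For an observable linear plant and any $\nu>0$,
$$\lim_{N\to\infty}\frac{\log\mathcal G_{\rm nr}(N)}{\log N}=-\frac1D,\qquad D:=\frac n2+\frac H\nu,\qquad H:=\sum_{i=1}^n\max\Big\{0,\mu_i-\frac\nu2\Big\}.$$

The proof is in Appendix D. By (10), a nearly optimal mode must keep $\delta$ small during the last $\nu^{-1}\log(1/\epsilon)$ time units. During that time it follows a flow that expands unstable volumes at rate $H$. Resets replace the modes that escape, whereas a bank without resets must provide for these losses in advance.

*Remark 2.* If all $\mu_i>\nu/2$, the conclusion of Theorem 1 holds with $\hat x_1=\hat x_{\rm K}$ and no other restriction on $\nu$. Its proof uses only Assumption 1 and (8), so it suffices to check (8).

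Here $-F$ is Hurwitz. Consider the path with $\xi(t)=0$, $\delta=0$ on $[1,t]$ and $\xi$ affine on $[0,1]$, or with $\xi\equiv0$ if $t<1$. It costs at most $\mathcal I(t)+ce^{-\nu t}$. A minimizer therefore has $|\xi(t)|\le c$ and $\int_0^t|\delta|^2\le c$. Integrating (10) backwards bounds $\xi$ and $r_{z^\star}=\iota-C\xi$. Finally, $p^\star=\Pi\xi+\delta$ is bounded in $L^2$ on unit intervals, and hence uniformly, as at the end of Appendix A.

Theorem 2 also applies, because (9) gives Assumption 2 with $L_1=L$, $V(e)=e^\top\Pi e$ and $\alpha=\nu$.

### B. Bounded output injection gains

**Proposition 2.** For an observable linear plant and any $\nu>0$, there is $c>0$ with the following property. Every multi-observer whose corrections satisfy $|d_k|\le\bar L|y-C\hat x_k|$ has gap at least $c/(1+\bar L^2)$, whatever its number of modes and its resets.

**Proof:** Let $t\ge3$. Since $(A^\top+\nu I,C^\top)$ is controllable, there is a bounded $w$, supported in $[t-3,t-2]\cup[t-1,t]$, for which the solution of
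$$\dot p=-(A^\top+\nu I)p-C^\top w,\qquad p(0)=0,$$
has $p(t-2)\ne0$ and $p(t)=0$. Scale $w$ so that $|p|,|w|\le\Delta$, and use translates of the same signal for all $t$.

Take $v=p$ and $x(0)=\hat x_0$. Then $(x,p)$ is an extremal with $p(t)=0$, so for $\zeta(0)=0$,
$$J_t(x+\zeta)-J_t(x)=\int_0^te^{-\nu(t-s)}(|\dot\zeta-A\zeta|^2+|C\zeta|^2)ds .$$
In particular, $J_t(x)=\eta^\star(t)$. Let $x+\zeta$ be the selected history. On $[t-2,t-1]$ its correction is $p+\dot\zeta-A\zeta$ and its output error is $-C\zeta$. The gain bound gives $|p|^2\le(1+\bar L^2)(|\dot\zeta-A\zeta|^2+|C\zeta|^2)$ there. Hence
$$\eta_\sigma(t)-\eta^\star(t)\ge\frac{e^{-2\nu}}{1+\bar L^2}\int_{t-2}^{t-1}|p|^2ds,$$
and the integral is positive and independent of $t$. ∎

## VII. Case study

Consider $\dot x=v$, $y=x+w$. Then $\Pi^2+\nu\Pi=1$ and $\mu_1=\sqrt{1+\nu^2/4}>\nu/2$, so Remark 2 applies. For $\nu=0.05$, the value used in the battery example of [1], we have $D=\mu_1/\nu\approx20.006$.

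| Architecture | Modes needed for gap $\epsilon\to0$ |
|---|---|
| Gains with a fixed common bound, with or without resets | no number suffices |
| Causal corrections, without resets | $\epsilon^{-D+o(1)}$, $D\approx20$ |
| Causal corrections, with resets | $\Theta(\epsilon^{-1/2})$ |

The lower bounds concern the score attained within the multi-observer architecture. For a linear plant, a Kalman filter computes the endpoint of the optimal path directly, without having followed that path.

## VIII. Conclusion

We have found the optimal order $N^{-2/n}$ of the gap with resets under Assumptions 1–3 and small forgetting rates, and the exact exponent without resets for observable linear plants. The optimal order is attained by modes that follow the least-squares extremals, with resets that preserve many survivors. Two questions remain open: whether Theorem 1 holds for all $\nu\le\alpha$, and which entropy of (5) replaces $H$ for nonlinear plants.

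## Appendix

### A. Proof of Lemma 2

Write $E:=V(x-z^\star)$ and $g:=g_{z^\star}$. Until $T$ is fixed below, $c$ depends only on the constants in Assumptions 1–2.

Let $[t_1,t_2]\subset[0,t]$ satisfy $\nu(t_2-t_1)\le2$, and suppose that $t_2=t$ or $t_2-t_1\ge1$. We claim that
$$\int_{t_1}^{t_2}g\le c\big(E(t_1)+\mathbf 1_{t_2<t}\,E(t_2)+\Delta^2(t_2-t_1)\big). \tag{11}$$
Replace $z^\star$ on this interval by $x+\zeta$, where
$$\zeta(s):=\max\{0,1-s+t_1\}\,(z^\star-x)(t_1)+\mathbf 1_{t_2<t}\max\{0,1+s-t_2\}\,(z^\star-x)(t_2).$$
The result is an admissible path, with running cost at most $c(\Delta^2+|\zeta|^2+|\dot\zeta|^2)$ on the interval. The discount weights there differ by a factor of at most $e^2$. Optimality gives (11).

Let $T\ge2$, $\nu\le1/T$ and $\bar E:=\max_{[0,t]}E=E(s_0)$. Apply (11) to $\mathcal W:=[s_0-T,s_0+T]\cap[0,t]$ and integrate (2) over $\mathcal W$. This yields $\int_{\mathcal W}E\le c(\bar E+\Delta^2T)$. We choose new endpoints as follows.

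- If $s_0\ge T$, choose $t_1\in[s_0-T,s_0]$ with $E(t_1)\le c(\bar E/T+\Delta^2)$. Otherwise take $t_1=0$, where $E\le a_2\Delta^2$.
- If $s_0+T<t$, choose $t_2\in[s_0+1,s_0+T]$ with $E(t_2)\le c(\bar E/T+\Delta^2)$. Otherwise take $t_2=t$.

Now (2), and (11) on $[t_1,t_2]$, give
$$\bar E\le E(t_1)+\gamma'\int_{t_1}^{s_0}(g+2\Delta^2)\le c_0(\bar E/T+\Delta^2T),$$
with $c_0$ independent of $T,\nu,\Delta,t$. Fix $T:=\max\{2,2c_0\}$ and $\nu_0:=\min\{\alpha,1/T\}$. Then $\bar E\le2c_0\Delta^2T$. This bounds $z^\star-x$ and $r_{z^\star}$, while Assumption 2 bounds $x-\hat x_1$.

Finally, each interval $[s,s+1]\cap[0,t]$ contains a point where $|p^\star|$ is bounded by a uniform constant. This follows from (11) if $s+1<t$, and from $p^\star(t)=0$ otherwise. The equation for $p^\star$ in (5) is linear with bounded coefficients and forcing, so Grönwall's inequality bounds $p^\star(s)$. ∎

### B. Proof of Theorem 1

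Fix a scenario, a time $t>0$ and a minimizer $(z^\star,p^\star)$. For $k\ge2$ and $s\le t$, define
$$\zeta_k:=\hat x_k-z^\star,\qquad \pi_k:=p_k-p^\star,\qquad X_k(s):=\eta_k(s)-J_s(z^\star)-2p^\star(s)^\top\zeta_k(s).$$
The scheme adds no penalties, so $\eta_k$ equals the cost of the history of mode $k$. Since $p^\star(t)=0$, it suffices to find $k$ with $X_k(t)\le c\rho^2$.

Subtracting the two copies of (5) and using (8), we have between resets
$$|\dot\zeta_k-\pi_k|\le\ell|\zeta_k|,\qquad|\dot\pi_k|\le c(|\zeta_k|+|\pi_k|). \tag{12}$$
All constants below are independent of the scenario, $t$, $\rho$ and $Q$.

*Step 1: one period.* Say that mode $k$ is *aimed* at $s_j$ if, just after the reset or initialization,
$$|\zeta_k|\le2\rho,\qquad|\pi_k+\zeta_k/\tau|\le\rho.$$
On $[s_j,\min\{s_{j+1},t\}]$, (12) and Grönwall's inequality give $|\zeta_k|+|\pi_k|\le c\rho/\tau$, with $c$ independent of $\tau\le1$. Integrating (12) again gives $|\zeta_k|\le c\rho$ and $|\pi_k-\pi_k(s_j)|\le c\rho$. Thus, if $s_{j+1}\le t$,
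$$|\zeta_k(s_{j+1}^-)|\le|\zeta_k(s_j)+\tau\pi_k(s_j)|+c\tau\rho\le(1+c)\tau\rho .$$
Fix $\tau$ so that the last bound is at most $\rho$. Then fix $\rho_0\le1$ so that the bound on $|\pi_k|$ is at most $1$.

An aimed mode is therefore eligible at $s_{j+1}$, with $|\zeta_k|\le\rho$. By (7), it also satisfies, for some constant $K$,
$$X_k(s)\le e^{-\nu(s-s_j)}X_k(s_j)+K\rho^2 \tag{13}$$
throughout the period, up to time $t$.

*Step 2: the score controls the correction.* We claim that, after increasing $K$, every eligible mode at $s_j\le t$ satisfies, before the reset,
$$|\pi_k|^2\le3K(X_k+2K|\zeta_k|^2). \tag{14}$$
Eligibility gives $|\zeta_k|,|\pi_k|\le2M+1$. Integrating (12) backwards shows that the last period of the history is an extremal with uniformly bounded correction and output error.

Given $a\in\mathbb R^n$, add to this history a ramp from $0$ at $s_{j-1}$ to $a$ at $s_j$. By (7), the new path has cost at most $\eta_k+2p_k^\top a+K|a|^2$ at time $s_j$. Continue it up to time $t$ by
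$$z^\star(s)+\max\{0,1-(s-s_j)/\tau\}\,(\zeta_k(s_j^-)+a).$$
Apply (7) around $z^\star$ on $[s_j,t]$. Since $z^\star$ is optimal and $p^\star(t)=0$,
$$0\le X_k+2\pi_k^\top a+K|a|^2+K|\zeta_k+a|^2\le X_k+2K|\zeta_k|^2+2\pi_k^\top a+3K|a|^2.$$
The choice $a=-\pi_k/(3K)$ proves (14).

*Step 3: pruning and copying.* Since $e^{-\nu\tau}<1$, we can fix $\Gamma$ so large that
$$\sqrt{e^{-\nu\tau}\Gamma+9K}+2\sqrt{3K}\le\sqrt\Gamma .$$
Set $Q:=\sqrt{3K\Gamma}+2/\tau$. We show by induction that, at each $s_j\le t$, some aimed mode has $X_k\le\Gamma\rho^2$. At $s_0=0$ all modes have $\zeta_k=0$ and $X_k=0$, and one has $|\pi_k|\le\rho$.

Let $k$ be such a mode at $s_j$, with $s_{j+1}\le t$. By Step 1 it is eligible at $s_{j+1}$. Let $k'$ be the survivor of its cell, so that $|\zeta_{k'}|\le2\rho$. For $i\in\{k,k'\}$, put $Y_i:=X_i+8K\rho^2$, evaluated before the reset. By (13) and (14),
$$Y_k\le(e^{-\nu\tau}\Gamma+9K)\rho^2,\qquad|\pi_i|^2\le3KY_i .$$
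The quantity minimized within the cell equals $X_i+2\pi_i^\top(\bar z-\hat x_i)$ plus a term independent of $i$. Therefore
$$Y_{k'}-Y_k\le2\rho(|\pi_k|+|\pi_{k'}|)\le2\sqrt{3K}\,\rho\,\big(\sqrt{Y_k}+\sqrt{Y_{k'}}\big).$$
It follows that $\sqrt{Y_{k'}}\le\sqrt{Y_k}+2\sqrt{3K}\rho\le\sqrt\Gamma\rho$. Hence $X_{k'}\le\Gamma\rho^2$ and $|\pi_{k'}+\zeta_{k'}/\tau|\le Q\rho$. By the definition of $\mathcal Q$, one copy of $k'$ is aimed, and copying does not change $X$. This completes the induction.

Applying (13) from the last reset or initialization gives a mode with $X_k(t)\le(\Gamma+K)\rho^2$. ∎

### C. Proof of Theorem 2

Take $t_0\ge1$ as in Assumption 3, and set $t:=t_0+T_o$ and $\mathcal T:=[t_0,t]$. Write $\mathcal L\zeta:=\dot\zeta-f_x(\bar x,\bar u)\zeta$ and $\bar C:=h_x(\bar x)$, and let $\|\cdot\|$ be the $H^1(\mathcal T)$ norm.

By variation of constants, $\zeta-\Psi\zeta(t_0)$ is bounded in $H^1$ by $c\|\mathcal L\zeta\|_{L^2}$. Assumption 3 then bounds $\zeta(t_0)$, giving
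$$\|\zeta\|^2\le c\int_{\mathcal T}(|\mathcal L\zeta|^2+|\bar C\zeta|^2). \tag{15}$$

Let $\beta\le1$ be small. For $|\omega|\le\beta$, consider the scenario
$$x(0)=\hat x_0=\bar x(0),\quad u=\bar u,\quad v=0,\quad w=\bar C\Psi\omega\ \text{ on }\mathcal T,\quad w=0\ \text{ elsewhere}.$$
Suppose that $\eta_\sigma(t)-\eta^\star(t)\le\epsilon\le\beta^2$ in all these scenarios. Constants below are independent of $\beta,\epsilon,t_0,N$.

Let $z$ be a selected history. Then $J_t(z)\le J_t(\bar x)+\epsilon\le c\beta^2$. By (2) and $\nu\le\alpha$, on $[t_0-1,t]$ we have
$$\sup|z-\bar x|+\|d_z\|_{L^2}+\|r_z\|_{L^2}\le c\beta. \tag{16}$$
Extend any $\zeta\in H^1(\mathcal T)$ by a ramp on $[t_0-1,t_0]$ and by zero earlier. Define
$$\mathcal D_z\zeta:=\int_{t_0-1}^te^{-\nu(t-s)}\big[d_z^\top(\dot\zeta-f_x(z,\bar u)\zeta)-r_z^\top h_x(z)\zeta\big]ds.$$
By (6), (16) and $\epsilon$-optimality, $-\epsilon\le2\lambda\mathcal D_z\zeta+c\lambda^2\|\zeta\|^2$ for every $\lambda\in\mathbb R$. Hence
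$$|\mathcal D_z\zeta|\le c\sqrt\epsilon\,\|\zeta\|. \tag{17}$$

Suppose that the selected histories $z,z'$ for $\omega,\omega'$ coincide on $[0,t_0]$. On $\mathcal T$, put $\tilde z:=z-z'$ and $\zeta:=\tilde z-\Psi(\omega-\omega')$. Since $\zeta(t_0)=\omega'-\omega$, we have $|\omega-\omega'|+\|\tilde z\|\le c\|\zeta\|$. By (16), with each residual computed from its own output,
$$d_z-d_{z'}=\mathcal L\zeta+O(\beta|\tilde z|),\qquad r_z-r_{z'}=-\bar C\zeta+O(\beta|\tilde z|).$$
In $\mathcal D_z\zeta-\mathcal D_{z'}\zeta$, the contributions before $t_0$ cancel. On $\mathcal T$, the difference of the bracketed terms is
$$(\mathcal L\zeta+O(\beta|\tilde z|))^\top(\mathcal L\zeta+O(\beta|\zeta|))+(\bar C\zeta+O(\beta|\tilde z|))^\top(\bar C\zeta+O(\beta|\zeta|))+O\big((|d_{z'}|+|r_{z'}|)|\tilde z||\zeta|\big).$$
By (15) and (16), $\mathcal D_z\zeta-\mathcal D_{z'}\zeta\ge(c_1-c_2\beta)\|\zeta\|^2$ for some $c_1,c_2>0$. Fix $\beta\le c_1/(2c_2)$. Then (17) gives $\|\zeta\|\le c\sqrt\epsilon$, and so $|\omega-\omega'|\le c\sqrt\epsilon$.

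All these scenarios have the same data before $t_0$. Every selected history therefore extends one of the same $N$ paths on $[0,t_0]$. The ball of radius $\beta$ contains $N+1$ points at mutual distances at least $c\beta N^{-1/n}$, and two of them must share such a path. Consequently $\epsilon\ge c\beta^2N^{-2/n}$.

The worst-case excess at time $t$ is thus at least $\min\{\beta^2,c\beta^2N^{-2/n}\}$, for arbitrarily large $t$. ∎

### D. Proof of Theorem 3

The eigenvalues of $F$ have real parts $\mu_i-\nu/2>-\nu/2$. Fix $\kappa\in(0,\nu/2)$ such that $\|e^{-Fs}\|\le ce^{\kappa s}$ for $s\ge0$. We specify modes through $\delta$, which determines the correction $d=\Pi\xi+\delta$ causally.

*Upper bound.* Let $T$ be a large integer, and let $\bar\phi$ bound $|L\iota|$ over all scenarios. Define
$$\mathcal R:=\Big\{\int_{-1}^Te^{Fs}\phi(s)\,ds:\|\phi\|_\infty\le\bar\phi\Big\}.$$
In real Jordan coordinates, $\mathcal R$ lies in a box with sides $cT^ne^{\max\{0,\mu_i-\nu/2\}T}$. It therefore has an $e^{-\nu T/2}$-net $\mathcal N$ with at most $cT^{n^2}e^{\nu DT}$ points. Let $S:=\lceil\nu T/(\nu-2\kappa)\rceil\ge T$. Every $a\in\mathcal R$ satisfies $|e^{-FS}a|\le ce^{\kappa S}$.

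For an integer $j\ge S+1$ and $a\in\mathcal N$, consider the following cycle. Outside its cycles, a mode keeps $\xi=0$ by using $\delta=L\iota$.

- On $[j-S-1,j-S]$, move $\xi$ affinely from $0$ to $e^{-FS}a$.
- On $[j-S,j-T]$, use $\delta=L\iota$, so that $\xi(s)=e^{F(s-j)}a$.
- On $[j-T,j+1]$, use $\delta=0$.
- On $[j+1,j+2]$, return $\xi$ affinely to $0$.

For $t\in[j,j+1]$,
$$\xi(t)=e^{F(t-j)}\Big(a-\int_{j-T}^te^{F(j-s)}L\iota(s)\,ds\Big).$$
The integral belongs to $\mathcal R$, so some $a\in\mathcal N$ gives $|\xi(t)|^2\le ce^{-\nu T}$. The current cycle and the idle periods contribute at most $ce^{-\nu T}+ce^{-(\nu-2\kappa)S}\le ce^{-\nu T}$ to the integral in (10).

Throughout a cycle, $|\delta|\le ce^{c_1T}$ for some $c_1$. Let each mode repeat its cycle with period $c_2T$, where $c_2$ is a fixed integer. For $c_2$ large, cycles do not overlap, and all earlier cycles contribute at most $ce^{2c_1T-\nu c_2T}\le ce^{-\nu T}$.

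Use one mode for each $a\in\mathcal N$ and each residue of $j$ modulo $c_2T$. Since $\eta^\star\ge\mathcal I$, these at most $cT^{n^2+1}e^{\nu DT}$ modes have gap at most $ce^{-\nu T}$. Hence $\mathcal G_{\rm nr}(N)\le N^{-1/D+o(1)}$.

*Lower bound.* Any sufficiently small $\iota$ occurs in a scenario: take $x(0)=\hat x_0$, $v=L\iota$ and $w=\iota$. By controllability of $(F,L)$, there is $\beta>0$ such that every $|\omega|\le\beta$ equals $-\int_0^1e^{-Fs}L\iota(s)\,ds$ for such a signal, which we call a pulse.

Consider an $N$-mode multi-observer without resets whose gap is less than a small $\epsilon$. Let $\theta\ge1$ be large, and let $m$ be an integer chosen below. Set
$$t_i:=t-1-(m-i)\theta\quad(0\le i\le m),\qquad t_{m+1}:=t.$$
Apply a pulse $\omega_i$ on each $[t_i,t_i+1]$, with $\iota=0$ elsewhere. Every mode obeys
$$\xi(t_{i+1})=e^{F(t_{i+1}-t_i)}\big(\xi(t_i)+\omega_i+\chi_i\big),\qquad\chi_i:=\int_{t_i}^{t_{i+1}}e^{-F(s-t_i)}\delta\,ds. \tag{18}$$

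For fixed $m$ and $\theta$, take the path with $\xi(t)=0$, $\delta=0$ on $[1,t]$ and $\xi$ affine on $[0,1]$. Its cost is $\mathcal I(t)+O(e^{-(\nu-2\kappa)t})$, uniformly in the pulses. Thus, for $t$ large and every choice of pulses, the selected mode satisfies
$$\xi(t)^\top\Pi\xi(t)+\int_0^te^{-\nu(t-s)}|\delta|^2ds\le2\epsilon .$$
For this mode, (18) with $i=m$ gives
$$|\xi(t_m)+\omega_m|\le c\sqrt\epsilon, \tag{19}$$
with $c$ independent of $\theta$. For $i<m$, the Cauchy–Schwarz inequality gives $|\chi_i|+|e^{F\theta}\chi_i|\le c_\theta\sqrt\epsilon\,e^{\nu m\theta/2}$. Choose the largest $m$ for which this bound is at most $1$. Then
$$m\theta=\nu^{-1}\log(1/\epsilon)+O_\theta(1).$$

Let $P$ be the spectral projection of $F$ associated with its eigenvalues of positive real part. For $\theta$ large, $e^{-F\theta}$ has norm at most $1/2$ on the range of $P$. By (18),
$$|P\xi(t_i)|\le\tfrac12|P\xi(t_{i+1})|+\|P\|(\beta+1)\qquad(i<m).$$
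Together with (19), this bounds every $P\xi(t_i)$ independently of $\theta$ and $\epsilon$. Using (18) once more,
$$|e^{F\theta}P(\xi(t_i)+\omega_i)|\le c\qquad(i<m), \tag{20}$$
again with $c$ independent of $\theta$ and $\epsilon$. So, whatever the pulses, at least one mode passes all the tests (20) and (19).

On the range of $P$, the determinant of $e^{F\theta}$ is $e^{H\theta}$. For a given $\xi(t_i)$, test (20) is therefore passed by a fraction at most $c_0e^{-H\theta}$ of the ball $|\omega_i|\le\beta$, and test (19) by a fraction at most $c_0\epsilon^{n/2}$. Here $c_0\ge1$ is independent of $\theta$ and $\epsilon$.

By causality, the values $\xi(t_i)$ of all modes are determined by $\omega_0,\dots,\omega_{i-1}$. By averaging, we can choose the pulses successively so that each test is passed by at most the stated fraction of the modes that passed all earlier tests. Since one mode remains,
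$$1\le N\,(c_0e^{-H\theta})^m\,c_0\,\epsilon^{n/2}.$$
Consequently,
$$\log N\ge\Big(D-\frac{\log c_0}{\nu\theta}\Big)\log\frac1\epsilon-O_\theta(1).$$
As $\theta$ can be taken arbitrarily large, $\mathcal G_{\rm nr}(N)\ge N^{-1/D-o(1)}$. ∎

## References

[1] E. Petri, R. Postoyan, D. Astolfi, D. Nešić and V. Andrieu, "Hybrid multi-observer for improving estimation performance," arXiv:2303.06936, 2023.

[2] E. Petri, R. Postoyan, D. Astolfi, D. Nešić and V. Andrieu, "Towards improving the estimation performance of a given nonlinear observer: a multi-observer approach," *IEEE Conference on Decision and Control*, 2022.

[3] R. E. Mortensen, "Maximum-likelihood recursive nonlinear filtering," *Journal of Optimization Theory and Applications*, vol. 2, 1968.

[4] J. C. Willems, "Deterministic least squares filtering," *Journal of Econometrics*, vol. 118, 2004.

[5] W. H. Fleming and W. M. McEneaney, "A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering," *SIAM Journal on Control and Optimization*, vol. 38, 2000.

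[6] T. Breiten, J. Ramme and J. Schröder, "Approximations of the Mortensen observer using higher order extended Kalman filters," arXiv:2604.25643, 2026.

[7] S. Gaubert, W. McEneaney and Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms," *IEEE CDC-ECC*, 2011, arXiv:1109.5241.

[8] G. Goel and B. Hassibi, "Regret-optimal estimation and control," *IEEE Transactions on Automatic Control*, vol. 68, 2023.

[9] J. D. Schiller, L. Grüne and M. A. Müller, "Performance guarantees for optimization-based state estimation using turnpike properties," arXiv:2501.18385, 2025.

[10] R. Raheli, A. Polydoros and C.-K. Tzou, "Per-survivor processing: a general approach to MLSE in uncertain environments," *IEEE Transactions on Communications*, vol. 43, 1995.

[11] S. A. Deshpande and J. P. How, "Dispersive forward tree search for optimal control: coverage, complexity, and computation," arXiv:2608.26314, 2026.

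[12] D. Aldous and U. Vazirani, "'Go with the winners' algorithms," *IEEE Symposium on Foundations of Computer Science*, 1994.

[13] J. N. Mather, "Action minimizing invariant measures for positive definite Lagrangian systems," *Mathematische Zeitschrift*, vol. 207, 1991.

[14] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM Journal on Control and Optimization*, vol. 48, 2009.
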